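\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{prob}[thm]{Problem}

\title{Convergence rates for ordinal embedding of random points\\ in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately $n$ uniformly random points of $[0,1]^d$ are located, up to similarity, by all their triplet comparisons, when $(\log n)^C\le d\le n/(\log n)^C$. The largest possible root mean square error is $d^{3/2}n^{-2}$, up to logarithmic factors. If $d=n^{\gamma+o(1)}$, the largest possible maximum error exceeds this by a factor $n^{\mu(\gamma)+o(1)}$, where $\mu$ is an explicit piecewise linear function with infinitely many corners. The extremal configurations are cascades, in which a large motion of one point is absorbed by smaller and smaller motions of more and more points.
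\end{abstract}

\section{Introduction}

In {\em ordinal embedding}, or {\em non-metric multidimensional scaling}, one tries to recover points $x_1,\ldots,x_n\in\R^d$ from the answers to {\em triplet comparisons}: is $x_i$ closer to $x_j$ or to $x_k$? Two configurations $x,y\in(\R^d)^n$ are {\em weakly isotonic} if
\[
|x_i-x_j|<|x_i-x_k|\iff |y_i-y_j|<|y_i-y_k|\qquad\text{for all }i,j,k.
\]
Write $P_x$ for the set of $y$ weakly isotonic to $x$. A method which only fits the comparisons may return any element of $P_x$, so its accuracy is governed by the radii
\[
\rho_\infty(x)=\sup_{y\in P_x}\inf_A\max_i|x_i-Ay_i|,\qquad
\rho_2(x)=\sup_{y\in P_x}\inf_A\Big(\frac1n\sum_i|x_i-Ay_i|^2\Big)^{1/2},
\]
where $A$ runs over the similarities of $\R^d$.

Kleindessner and von Luxburg~\cite{KvL} proved that ordinal embedding is consistent when the points fill out a domain of fixed dimension. If they lie at Hausdorff distance $\alpha$ from the domain, Arias-Castro~\cite{ac} obtained the rate $O(\alpha)$ from comparisons of all pairs of distances, and indicated the rate $O(\alpha^{1/2})$ for triplets. See \cite{coda} for consistency on spheres. Ellenberg and Jain~\cite{EJ} found the optimal rate $\alpha^{1+o(1)}$ on an interval. For uniformly random points of $[0,1]^d$ they observed that some point can be moved by $n^{-2-\eps}$, and their experiments with $d\le5$ suggested that $n^{-2}$ is the true rate. They asked how the rate depends on the dimension, and whether $P_x$ is typically ``round'' or ``pointy''.

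We answer these two questions for random points in the range
\begin{equation}\label{eq:range}
(\log n)^C\le d\le n/(\log n)^C,
\end{equation}
where $C$ is a large absolute constant. In this range the sample is nowhere near dense in the cube, and bounds in terms of $\alpha$ give no information. Put
\[
\mu(\gamma)=\max\Big\{\frac\gamma2,\ \inf_{k=1,2,\ldots}\frac{4+k(k-1)\gamma}{4(k+2)}\Big\}.
\]
``With high probability'' will mean with probability tending to $1$ as $n\to\infty$.

\begin{thm}\label{th:max}
Let $x_1,\ldots,x_n$ be independent and uniform in $[0,1]^d$, where $d$ satisfies \eqref{eq:range} and $\log d/\log n\to\gamma\in[0,1]$. Then, with high probability,
\[
\rho_\infty(x)=\frac{d^{3/2}}{n^2}\,n^{\mu(\gamma)+o(1)}.
\]
\end{thm}

The function $\mu$ equals $\gamma/2$ on $[2/3,1]$, equals $1/4+\gamma/8$ on $[2/7,2/3]$, equals $1/5+3\gamma/10$ on $[1/6,2/7]$, and so on. It has a corner at $\gamma=4/(k(k+5))$ for every $k\geq1$. Since $\mu(0)=0$, the exponent $-2$ suggested in \cite{EJ} is correct for $(\log n)^C\le d\le n^{o(1)}$.

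The error of a typical point behaves more simply.

\begin{thm}\label{th:rms}
There is an absolute constant $C'$ such that, if $x_1,\ldots,x_n$ are independent and uniform in $[0,1]^d$ and \eqref{eq:range} holds, then with high probability
\[
(\log n)^{-C'}\,\frac{d^{3/2}}{n^2}\le\rho_2(x)\le(\log n)^{C'}\,\frac{d^{3/2}}{n^2}.
\]
\end{thm}

Thus, for every $\gamma>0$, the region $P_x$ is pointy: a few points can travel polynomially farther than the bulk ever can. Our proofs do not cover bounded $d$, or worst-case configurations.

The closest earlier bounds we know that are explicit in $d$ are those of Jain, Jamieson and Nowak~\cite{JJN}. They concern noisy comparisons with a known link function, for which the probability of each answer carries metric information. We borrow from them the use of the fact that a matrix of squared distances has rank at most $d+2$.

Here is the picture behind the two theorems. Put
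\[
r=d^{3/2}n^{-2}.
\]
Each point lies in about $d$ triangles which are so nearly isosceles that a generic motion of size $r$ changes a comparison. The point has $d$ degrees of freedom, so $r$ is the scale at which it stops being able to avoid these constraints by itself. It can go further with help. A motion of size $Mr$ disturbs about $Md$ comparisons. Each can be repaired by moving another point only $Mr/\sqrt d$, because that point can move in exactly the right direction. The repairs need repairs in their turn, until the motions fall below $r$. Each generation multiplies the sum of the squared motions by the current value of $M$, and by Theorem~\ref{th:rms} this sum cannot much exceed $nr^2$. After $k$ generations we get $M^{k+2}d^{-k(k-1)/4}\le n$, which is the $k$th term in $\mu$. The term $\gamma/2$ takes over when the first generation already involves every point.

Section~\ref{s:upper} proves the upper bounds. Most of the work lies in showing that $P_x$, which is not known to be connected, has no distant part. As in matrix completion~\cite{KMO}, we first get a rough estimate by a spectral argument and then improve it locally. The spectral argument approximates a kernel matrix by a linear one, an idea from \cite{elkaroui,chengsinger}. Here it must hold uniformly over all monotone functions, chosen separately for each row. Section~\ref{s:lower} constructs the cascades, using an interpolation lemma of Cand\`es and Tao~\cite{CT}.

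\section{Upper bounds in Theorems~\ref{th:max} and \ref{th:rms}}\label{s:upper}

\subsection{The sample}

We rescale the cube to $[-\sqrt3,\sqrt3]^d$, so that coordinates have mean $0$ and variance $1$. Put $L=\log n$ and $w=L^{-K}$. First $K$ is chosen large, and then $C$ is chosen large in terms of $K$. The letter $c$ denotes positive constants. We write $a\lesssim b$ or $a=\tO(b)$ for $|a|\le L^{O(1)}b$. The hidden exponent never depends on $C$, and before \S\ref{ss:cascade} it does not depend on $K$. An event is {\em negligible} if its probability is $n^{-\omega(1)}$. The variables whose expectations we take are bounded by $n^{O(1)}$, so negligible events will be ignored in expectations. All the events we impose depend on $x$ alone.

For points $\ba,\bb$ of the cube let
\[
s(\bb)=\frac{|\bb|^2-d}{\sqrt d},\qquad g(\ba,\bb)=\frac{\ba\cdot\bb}{\sqrt d},\qquad h(\ba,\bb)=g(\ba,\bb)-\frac{s(\bb)}2,
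\]
and write $s_j,g_{ij},h_{ij}$ for the values at sample points. Then $x_k$ is closer than $x_j$ to $x_i$ exactly when $h_{ik}>h_{ij}$. A family of points is {\em typical} if $|s|\le L$ for each point and $|g|\le L$ for each pair. Outside a negligible event the sample is typical.

Let $X_S$ be the matrix with rows $x_j$, $j\in S$, and let $\|\cdot\|$ be the operator norm. By \cite[Theorem 5.39]{vershynin} and a union bound, outside a negligible event
\begin{equation}\label{eq:rip}
|X_S^Tf|=\big(\sqrt d+O(\sqrt{L|S|}+L)\big)|f|\qquad\text{for all $S$ and all $f\in\R^S$}.
\end{equation}
In particular $\|X_S\|^2=O(d+L|S|)$. Applying this to $S=\{j:|\be\cdot x_j|>L\}$ gives
\begin{equation}\label{eq:tail}
\sum_{j:\,|\be\cdot x_j|>L}(\be\cdot x_j)^2=O(d)\qquad\text{for every unit vector }\be.
\end{equation}

We use Rudelson's inequality~\cite{rudelson} in the following form. If $Z_i$ are independent positive semidefinite operators whose sum has rank $n^{O(1)}$, and $\Sigma=\sum\E Z_i$, $\Theta=\E\max\|Z_i\|$, then
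\begin{equation}\label{eq:rud}
\E\Big\|\sum Z_i-\Sigma\Big\|\lesssim\sqrt{\Theta\|\Sigma\|}+\Theta.
\end{equation}
Indeed, symmetrization and the noncommutative Khintchine inequality bound the left side by $O(\sqrt L)\,\E\|\sum Z_i^2\|^{1/2}\le O(\sqrt L)(\Theta\,\E\|\sum Z_i\|)^{1/2}$.

The {\em core} is $\cC=\{j:|s_j|\le w\}$, and $m=|\cC|$. Given $\cC$, its points are independent with the law $\nu$ of a uniform point conditioned on $|s|\le w$. The next lemma shows that $m\asymp wn$ outside a negligible event. Put $\hat x_j=(x_j,1)$. By \eqref{eq:rud} and the symmetries of the cube, with high probability
\begin{equation}\label{eq:cov}
\Big\|\frac1m\sum_{j\in\cC}\hat x_j\hat x_j^T-I\Big\|\le w,\qquad \Big\|\frac1n\sum_{j}\hat x_j\hat x_j^T-I\Big\|\le w.
\end{equation}

\begin{lem}\label{le:llt}
Fix $p\geq0$. Let $\ba_1,\ldots,\ba_p$ be typical, and let $\bb$ have density proportional to $e^{\theta\cdot\bb}$ on the cube, where $\|\theta\|_\infty\le2$ and $|\theta|\le L$. The density of $(s(\bb),g(\ba_1,\bb),\ldots,g(\ba_p,\bb))$ is everywhere within $\tO(d^{-1/2})$ of that of independent normal variables with means $0,g(\ba_1,\theta),\ldots,g(\ba_p,\theta)$ and variances $4/5,1,\ldots,1$.
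\end{lem}

\begin{proof}
The vector is $d^{-1/2}$ times a sum of $d$ independent bounded vectors. Its mean and covariance are within $\tO(d^{-1/2})$ of those stated. Each coordinate $b_l$ satisfies
\begin{equation}\label{eq:vdc}
|\E e^{\ii(\alpha b_l^2+\beta b_l)}|\le(1+\alpha^2+\beta^2)^{-c},
\end{equation}
by Taylor expansion near $0$, van der Corput's lemma near infinity, and compactness in between. For any $\xi$, the vector $\xi_1\ba_1+\cdots+\xi_p\ba_p$ has length $\asymp\sqrt d\,|(\xi_1,\ldots,\xi_p)|$ and coordinates $O(|(\xi_1,\ldots,\xi_p)|)$, so a positive proportion of its coordinates have this last order. Hence the characteristic function at $\xi=(\xi_0,\ldots,\xi_p)$ is at most $(1+c|\xi|^2/d)^{-cd}$ in modulus. For $|\xi|\le c\sqrt d$, Taylor expansion shows that it differs by $O(d^{-1/2}|\xi|^3e^{-c|\xi|^2})$ from the Gaussian one with the same mean and covariance. Fourier inversion finishes the proof.
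\end{proof}

Let $\varphi$ be the standard normal density and $T=\sqrt{20\log L}$, so that $\varphi(T)\asymp L^{-10}$. We record three consequences, for $\ba,\ba'$ typical and $\bb\sim\nu$.
\begin{itemize}
\item[(N1)] The density of $(s(\bb)/w,h(\ba,\bb))$ at $(s,t)\in[-1,1]\times\R$ is $\varphi(t)/2+O(w)$. The density of $(g(\ba,\bb),g(\ba',\bb))$ is $\varphi(t)\varphi(t')+O(w)$.
\item[(N2)] Let $\be\perp\ba$ be a unit vector. Given any values of $s(\bb)\in[-w,w]$ and $h(\ba,\bb)\in[-T,T]$, the variable $\be\cdot\bb$ has mean $O(w)$, and is at least $1/5$ with probability at least $c$.
\item[(N3)] For $0\le t\le2\sqrt L$ and either sign, $\nu(\pm h(\ba,\bb)\geq t)\gtrsim e^{-t^2/2}$.
\end{itemize}
The first is immediate. For (N2), divide the density for $\theta=\lambda\be$ by that for $\theta=0$. This gives $\E[e^{\lambda\be\cdot\bb}\mid s,h]=(1+O(w^2))\E_0e^{\lambda\be\cdot\bb}$ for $|\lambda|\le2$, where the uniform average $\E_0e^{\lambda\be\cdot\bb}$ lies in $[1+\lambda^2/2,e^{\lambda^2/2}]$. Now use Jensen's inequality with $\lambda=\pm w$, and the Paley--Zygmund inequality with $\lambda=1,2$. For (N3), take $\theta=\pm t\ba/\sqrt d$. The event $|s|\le w$, $\pm h\in[t,t+1/L]$ has tilted probability $\asymp w/L$, and on it the likelihood ratio is $\asymp e^{t^2/2}$.

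A {\em $\tau$-tie} is a triple $(i,j,k)$ of distinct indices with $0<h_{ik}-h_{ij}\le\tau$. We call $i$ its {\em anchor} and $j,k$ its {\em legs}. By Lemma~\ref{le:llt}, if any two of the points are fixed and typical, the third completes a tie with probability $O(\tau)+n^{-\omega(1)}$, whether it is uniform or has law $\nu$. So with high probability there are no $n^{-4}$-ties. By Chernoff's bound, outside a negligible event,
\begin{equation}\label{eq:codeg}
\text{any two indices lie in $O(L^2)$ common $\tfrac1n$-ties, and in $O(L^2)$ common $\tfrac1m$-ties inside $\cC$.}
\end{equation}

\begin{lem}\label{le:avg}
Let $n^{-2}\le\tau\le1/n$, and single out two of the three positions in a triple. To each $\tau$-tie, with indices $a,b$ in these positions, attach a linear form $\alpha\cdot z_a+\beta\cdot z'_b$ in vector variables $z_1,\ldots,z_n,z_1',\ldots,z'_n$ of dimension $O(d)$. Here $\alpha,\beta$ are functions of the three points, with $|\alpha|^2,|\beta|^2\le\Theta$. Let $Q$ be the sum of the squares of these forms. Let $\bar Q$ be obtained by averaging the contribution of each triple over its third point. Then
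\[
\E\|Q-\bar Q\|\lesssim\sqrt{\Theta\,\E\|\bar Q\|}+\Theta.
\]
The same holds for ties inside $\cC$, with $m$ in place of $n$ and averages taken over $\nu$.
\end{lem}

\begin{proof}
For a set $S$ of indices let $Q_S,\bar Q_S$ be the sums over triples with $a,b\notin S$ and third index in $S$. Then $Q-\bar Q$ is $8$ times the average of $Q_S-\bar Q_S$ over all $S$. Condition on the points outside $S$ and group the terms of $Q_S$ by their third index. The groups are independent, and have norm $\tO(\Theta)$ by \eqref{eq:codeg}. Their expectations sum to $\bar Q_S\preceq\bar Q$. Apply \eqref{eq:rud}.
\end{proof}

Take $\alpha=\beta=1$. Then $\bar Q=\sum_{a\neq b}O(n\tau)(z_a+z'_b)^2$, and Markov's inequality gives $\|Q-\bar Q\|\lesssim\sqrt{n^2\tau}$ with high probability, simultaneously for all dyadic $\tau\in[n^{-2},n^{-1}]$. The diagonal and off-diagonal parts of $Q$ then show, for all $a,S,S'$, that
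\begin{align}
\#\{\tau\text{-ties containing }a\}&=O(n^2\tau)+\tO(\sqrt{n^2\tau}),\label{eq:deg}\\
\#\{\tau\text{-ties with one index in $S$ and another in $S'$}\}&\lesssim n\tau|S||S'|+\sqrt{n^2\tau|S||S'|}.\label{eq:mix}
\end{align}

\subsection{A rough estimate on the core}

Put $t_*=\sqrt{2L}$. Call $(i,j)\in\cC^2$ {\em ordinary} if $i\ne j$ and $|g_{ij}|\le t_*$. For $\ba$ in the support of $\nu$ and $0\le\lambda\le2\sqrt L$ we have
\begin{equation}\label{eq:mgf}
\E_{\bb\sim\nu}\,e^{\lambda|g(\ba,\bb)|}=O(w^{-1}e^{\lambda^2/2}).
\end{equation}
So, outside a negligible event, each row and column has only $O(L^2)$ pairs which are not ordinary.

\begin{lem}\label{le:kernel}
Let $z=\kappa+\ii\xi$ with $1\le\kappa\le\sqrt L$ and $\xi\in\R$, and put $\psi_z=e^{zg}-e^{z^2/2}(1+zg)$. Let $R_z$ have entries $\psi_z(x_i,x_j)$ on ordinary pairs and $0$ elsewhere. Then $\E\|R_z\|\lesssim e^{\kappa^2}wm/\sqrt d$. The same holds with $-g$ in place of $g$.
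\end{lem}

\begin{proof}
We first show that $\psi_z$, as an integral operator on $L^2(\nu)$, has norm $\tO(e^{\kappa^2}w/\sqrt d)$. Put $\theta=z/\sqrt d$.

Suppose $|\xi|\le L$. Expand
\[
e^{zg(\ba,\bb)}=\sum_{S\subset\{1,\ldots,d\}}H\prod_{l\in S}\tanh(\theta a_lb_l),\qquad H=\prod_l\cosh(\theta a_lb_l).
\]
The term indexed by $S$ is odd in $a_l$ and in $b_l$ for $l\in S$, and even in the other variables. As $\nu$ is invariant under changes of sign, different terms act on mutually orthogonal subspaces, and it suffices to bound each separately. Put $\zeta=d^{-1}\sum(a_l^2-1)(b_l^2-1)$. Always $|H|\le n^5$. Outside a negligible event $|\zeta|\le L/\sqrt d$, and then
\[
H=\exp\Big(\frac{z^2}2\Big(1+\frac{s(\ba)+s(\bb)}{\sqrt d}+\zeta\Big)+\tO(1/d)\Big)
=e^{z^2/2}\Big(1+\frac{z^2\zeta}2+\tO(w/\sqrt d)\Big).
\]
The kernel $\zeta$ has norm $O(1/d)$ for the uniform measure, and so $O(1/(wd))$ for $\nu$. This gives the required bound for $H-e^{z^2/2}$. The kernels $H\tanh(\theta a_lb_l)-e^{z^2/2}\theta a_lb_l$, and the terms with $|S|\geq2$, each have Hilbert--Schmidt norm $\tO(e^{\kappa^2/2}/d)$.

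Suppose $|\xi|>L$. The term $e^{z^2/2}(1+zg)$ is then $O(n^{-100})$. For the uniform measure, $e^{zg}$ is the $d$th tensor power of the kernel $e^{\theta ab}$ on an interval. By \eqref{eq:vdc}, the fourth power of the norm of that kernel is at most
\[
\E_{b,b'}\big|\E_ae^{a(\theta b+\bar\theta b')}\big|^2\le e^{O(\kappa^2/d)}\big(1-c\min(\xi^2/d,1)\big).
\]
So $e^{zg}$ has norm at most $w^{-1}e^{O(L)-cL^2}$ on $L^2(\nu)$.

Now let $\psi=\psi_z1_{|g|\le t_*}$. For $|g|>t_*$ we have $|\psi_z|=O(e^{\kappa|g|})$. By Schur's test and \eqref{eq:mgf} with $\lambda=t_*$, the truncation changes the norm by $O(w^{-1}e^{\kappa t_*-t_*^2/2})=O(w^{-1}e^{\kappa^2}n^{-1/2})$, which is acceptable. Moreover
\[
|\psi|^2=O(ne^{2\kappa^2}),\qquad \sup_\ba\E_\bb|\psi(\ba,\bb)|^2\lesssim w^{-1}e^{2\kappa^2}.
\]
The matrix $R_z$ is $4$ times the average, over $S\subset\cC$, of its restrictions to $S\times(\cC\setminus S)$. Given the points indexing the columns of such a restriction, the rows are independent. By Chernoff's bound their squared lengths are $\tO(ne^{2\kappa^2})$. Their second moment matrix is the Gram matrix of the functions $\psi(\cdot,x_j)\in L^2(\nu)$. Apply \eqref{eq:rud} first to the rows and then to these functions. The expected squared norm of the restriction is $\tO(m^2\|\psi\|^2+ne^{2\kappa^2})$, and $\sqrt n\le wm/\sqrt d$. The proof for $-g$ is identical.
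\end{proof}

Divide $[-w,w]$ into $\lceil\sqrt d\rceil$ equal intervals, and divide $\cC$ into {\em blocks} according to which interval contains $s_j$.

\begin{lem}\label{le:linear}
With high probability the following holds. Let $W$ be any $\cC\times\cC$ matrix whose $i$th row is an increasing function of $h_{ij}$, with mean $0$ and mean square $1$, for every $i$. Then
\[
W_{ij}=b_i+\lambda_ig_{ij}+B_{ij}+R_{ij},
\]
where $\lambda_i\geq0$, each row of $B$ is constant on blocks, $|B_{ij}|\lesssim w$, and $\|R\|\lesssim wm/\sqrt d$.
\end{lem}

\begin{proof}
The numbers $b_i,\lambda_i$ will be $\tO(1)$. Since $|W_{ij}|\le\sqrt m$ and $|g_{ij}|=O(\sqrt d)$, the pairs which are not ordinary then contribute $\tO(\sqrt m)$ to each of the norms below. This is acceptable, so we consider only ordinary pairs. On them
\[
W_{ij}=b_i^0+\int_{[0,t_*+1]}1_{h_{ij}>t}\,d\pi_i(t)-\int_{[0,t_*+1]}1_{-h_{ij}>t}\,d\pi_i'(t),
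\]
where $\pi_i,\pi_i'$ are positive measures whose atoms correspond to midpoints between consecutive values of $h_{ij}$. At least $m/3$ entries of the row lie on each side of $b_i^0$, so $b_i^0=O(1)$. If $t$ is an atom of $\pi_i$, the number of $j$ with $h_{ij}>t$ is at least $1$. By (N3) and Chernoff's bound on a grid of mesh $1/L$, it is therefore $\gtrsim me^{-t^2/2}$. As the row has variance $1$, it follows that $\pi_i([0,t])\lesssim e^{t^2/4}$. Hence $\int e^{-t^2/4}d\pi_i\lesssim1$, and likewise for $\pi_i'$.

By convexity it is enough to decompose the matrix $(e^{t_i^2/4}1_{h_{ij}>t_i})$, for an arbitrary choice of one atom $t_i$ in each row. The measures $\pi_i'$ are handled in the same way, with $-g$ and $-s$. Put $\kappa_i=\lfloor t_i/2\rfloor+1$ and $t_{ij}=t_i+s_j/2$, and let $\bar\Phi$ be the normal tail function. Since $|h_{ij}-t_i|\geq n^{-5}$, the truncated Perron formula on the line $z=\kappa_i+\ii\xi$ gives
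\begin{align*}
1_{h_{ij}>t_i}&=\frac1{2\pi}\int_{|\xi|\le n^{20}}e^{z(g_{ij}-t_{ij})}\frac{d\xi}z+O(n^{-10})\\
&=\bar\Phi(t_{ij})+\varphi(t_{ij})g_{ij}+\frac1{2\pi}\int_{|\xi|\le n^{20}}e^{-zt_{ij}}(R_z)_{ij}\frac{d\xi}z+O(n^{-10}).
\end{align*}
Multiply by $e^{t_i^2/4}$ and take the three terms in turn.

The first is an $O(1)$-Lipschitz function of $s_j$. It is thus the sum of a constant, a function of size $O(w)$ which is constant on blocks, and an error with entries $O(w/\sqrt d)$.

The second is $\lambda_ie^{-t_is_j/2-s_j^2/8}g_{ij}$, with $\lambda_i=e^{t_i^2/4}\varphi(t_i)\le1$. Expanding in powers of $s_j$, we see that it differs from $\lambda_ig_{ij}$ by a matrix of norm $\tO(w)\|(g_{ij})\|=\tO(wm/\sqrt d)$.

In the third, $e^{t_i^2/4-zt_{ij}}$ is a row factor of size $O(e^{-\kappa_i^2})$ times a column factor of size $O(1)$. So its norm is at most a constant times
\[
\sum_{1\le\kappa\le\sqrt L}e^{-\kappa^2}\int_{|\xi|\le n^{20}}\|R_{\kappa+\ii\xi}\|\frac{d\xi}{|\kappa+\ii\xi|}.
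\]
This does not depend on the $t_i$. By Lemma~\ref{le:kernel} and Markov's inequality it is $\tO(wm/\sqrt d)$ with high probability.
\end{proof}

Given $y\in P_x$, put
\[
u_i=y_i-x_i,\qquad c_i=\tfrac12(|y_i|^2-|x_i|^2),
\]
and let $v_i$ be the component of $u_i$ orthogonal to $x_i$. The matrices $Y_S,U_S,V_S$ are defined as $X_S$ was. Put $\eta=w^{1/4}$.

\begin{prop}\label{pr:rough}
With high probability, every $y\in P_x$ can be moved by a similarity so that the following hold for some $\cA\subset\cC$ with $|\cC\setminus\cA|\le\eta m$:
\begin{itemize}
\item[(i)] $\|U_\cA\|=O(\eta\sqrt m)$;
\item[(ii)] $\sum_\cA u_i=0$, $\sum_\cA c_i=0$, and $X_\cA^TU_\cA$ is symmetric;
\item[(iii)] $|u_i|=O(|v_i|+|c_i|/\sqrt d)$ for every $i\in\cC$.
\end{itemize}
\end{prop}

\begin{proof}
Let $\Delta_{ij}=-|y_i-y_j|^2$ for $i,j\in\cC$, and let $N_i>0$ be the standard deviation of the $i$th row. Apply Lemma~\ref{le:linear} to the matrix of standardized rows. This matrix has rank at most $d+2$, so $R$ has rank at most $3d$, and $\|B+R\|_F\lesssim wm$. Let $\cA_0$ be the set of rows of $B+R$ with root mean square at most $\sqrt w$. Then $|\cC\setminus\cA_0|\lesssim wm$. For $i\in\cA_0$, \eqref{eq:cov} gives $\lambda_i=1+O(\sqrt w)$, and so
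\begin{equation}\label{eq:row}
\Delta_{ij}=b'_i+N_i(g_{ij}+\eps_{ij}),\qquad\textstyle\sum_j\eps_{ij}^2=O(wm).
\end{equation}

Take distinct $i,i'\in\cA_0$ and $t\in\{0,1\}$. By (N1) and Chernoff's bound, at least $c\eta^2m$ indices $j$ have $g_{ij}\in[t-2\eta,t-\eta]$ and $g_{i'j}\in[t+\eta,t+2\eta]$. One of them has $\eps_{ij},\eps_{i'j}=O(\eta)$. The comparison at $j$ gives $\Delta_{ij}<\Delta_{i'j}$, and therefore $b'_i+N_it\le b'_{i'}+N_{i'}t+O(\eta)(N_i+N_{i'})$. Exchanging $i,i'$ and using both values of $t$, we find $N_i=(1+O(\eta))N_{i'}$. Rescale $y$ so that $N_i=2\sqrt d(1+O(\eta))$ on $\cA_0$.

Obtain $\cA$ from $\cA_0$ by discarding every block less than half of which lies in $\cA_0$. Then $|\cC\setminus\cA|\lesssim wm$. Let $P_0$ and $P$ be the orthogonal projections of $\R^\cA$ onto the vectors with sum zero, and with sum zero on each block. The blocks depend only on the absolute values of the coordinates. Hoeffding's inequality for the signs, with a net argument, shows that $|X_\cC^Tf|=O(\sqrt d)|f|$ for all $f\in\R^\cC$ constant on blocks. A vector on $\cA$ which is constant on blocks extends to such an $f$ with at most $\sqrt2$ times its length. So \eqref{eq:rip} gives $\|(I-P)X_\cA\|\lesssim\sqrt{wm}$, and the same bound follows for $P_0$.

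Write $\tilde X=X_\cA/\sqrt m$ and $\tilde Y=Y_\cA/\sqrt m$, and measure errors in operator norm. By \eqref{eq:rip} and \eqref{eq:cov}, $\tilde X^T\tilde X=I+O(\eta)$. Multiplying the $\cA\times\cA$ part of $\Delta$ by $P_0$ on the left and $P$ on the right removes $B$ and all terms depending on only one index. Thus
\[
(P_0\tilde Y)(P\tilde Y)^T=\tilde X\tilde X^T+O(\eta),\qquad (P\tilde Y)(P\tilde Y)^T=\tilde X\tilde X^T+O(\eta).
\]
The matrix $P\tilde Y$ has only $d$ columns. The second relation therefore shows that all its singular values are $1+O(\eta)$, and that $\tilde X^TP\tilde Y$ is within $O(\eta)$ of an orthogonal matrix. The first then gives $P_0\tilde Y=\tilde X(\tilde X^TP\tilde Y)+O(\eta)$. After an orthogonal transformation, $P_0\tilde Y=P_0\tilde X+O(\eta)$. A further one, within $O(\eta)$ of $I$, makes $(P_0\tilde X)^TP_0\tilde Y$ symmetric. A dilation by $1+O(\eta)$ makes $\|P_0\tilde Y\|_F=\|P_0\tilde X\|_F$, and a translation matches the means over $\cA$. This gives (i) and (ii).

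Choose $i\in\cA$ with $|u_i|=O(\eta\sqrt d)$. Comparing \eqref{eq:row} with (i) shows that $|y_j|^2$ has standard deviation $O(\eta\sqrt d)$ over $j\in\cA$. Hence for {\em every} $i\in\cC$, the sequence $(\Delta_{ij}/2)_{j\in\cA}$ is a constant plus $y_i\cdot x_j$, with an error of root mean square $O(\eta)(|y_i|+\sqrt d)$. It is an increasing function of $h_{ij}=g_{ij}+O(w)$, so its covariance with $h_{ij}$ is nonnegative. It follows that $\beta=y_i\cdot x_i/|x_i|$ is at least $-O(\eta)(|y_i|+\sqrt d)$.

Now $2c_i=\beta^2+|v_i|^2-|x_i|^2$ and $|u_i|\le|v_i|+|\beta-|x_i||$. If $|v_i|\le|x_i|$ then $\beta\geq-|x_i|/2$, and dividing $\beta^2-|x_i|^2$ by $\beta+|x_i|$ gives (iii). If $|v_i|>|x_i|$ then $|\beta|\le\sqrt{2|c_i|}\le|x_i|+|c_i|/|x_i|$, which again gives (iii).
\end{proof}

From now on $y$ is normalized in this way.

\subsection{The sharp estimate on the core}

Put $\ell_{ij}=u_i\cdot x_j+x_i\cdot u_j-c_j$. Since $y\in P_x$, every $\tau$-tie satisfies
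\begin{equation}\label{eq:tie}
\ell_{ij}-\ell_{ik}\le\tau\sqrt d+u_i\cdot(u_k-u_j).
\end{equation}
We will add up these inequalities with well chosen weights. In this subsection all indices lie in $\cC$. Call $\tau$ {\em admissible} if it is a power of $2$ with $d/(w^4m^2)\le\tau\le1/m$. For a function $F$ on $\tau$-ties, put
\[
\av F=\frac1{m^3\tau}\sum_{\tau\text{-ties }(i,j,k)}\omega_{ij}F(i,j,k),\qquad\omega_{ij}=\frac{1_{|h_{ij}|\le T}}{\varphi(h_{ij})}=O(L^{10}).
\]
For a scalar or vector function $f$ on $\cC$, let $[f]$ be its root mean square. An array is {\em simple} if it is given in the form $\alpha_{ij}=a_i\cdot\hat x_j+\hat x_i\cdot a'_j$, and we then put $[\alpha]=[a]+[a']$. By \eqref{eq:cov} its root mean square is $O([\alpha])$. The array $\ell$ is simple, as is any function of one index.

\begin{lem}\label{le:forms}
With high probability the following hold for all admissible $\tau$ and all simple $\alpha,\beta$.
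\begin{itemize}
\item[(a)] Both $\av{\alpha_{ij}\beta_{ij}}$ and $\av{\alpha_{ik}\beta_{ik}}$ equal $m^{-2}\sum_{i,j}\alpha_{ij}\beta_{ij}+O(L^{-9}[\alpha][\beta])$.
\item[(b)] If $a_i\perp x_i$ for all $i$, then $\av{(a_i\cdot x_j)\beta_{ik}}=O(L^{-9}[a][\beta])$.
\item[(c)] If one of the real functions $f,f'$ has mean zero, then $\av{f_jf'_k}=O(L^{-9}[f][f'])$.
\end{itemize}
\end{lem}

\begin{proof}
Apply Lemma~\ref{le:avg} to $\omega_{ij}^{1/2}$ times each of the forms
\[
z_i\cdot\hat x_j+z'_j\cdot\hat x_i,\qquad z_i\cdot(\hat x_j,\hat x_k)+z'_k\cdot\hat x_i,\qquad z_j+z'_k,
\]
averaging over $x_k$, $x_j$ and $x_i$ respectively. Here $\Theta\lesssim d$. Also $\|\bar Q\|\lesssim m^2\tau$, by \eqref{eq:rip} and because $|\be\cdot\bb|>L$ is negligible for each fixed unit vector $\be$. So with high probability $\|Q-\bar Q\|\le wm^2\tau$ in every case. It thus suffices to prove each statement after averaging over the corresponding point.

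Call $(i,j)$ exceptional if $i=j$ or $|h_{ij}|>T-\tau$. By (N1), the average over $x_k$ of $\tau^{-1}\omega_{ij}1_{\rm tie}$ is $O(1)$, and is $1+O(L^{-10})$ unless $(i,j)$ is exceptional. The same holds for the average over $x_j$, with $(i,k)$ in place of $(i,j)$. Each row and column has $O(L^{-10}m)$ exceptional pairs. By \eqref{eq:rip} the sum of $\alpha_{ij}^2$ over them is $O(L^{-9}m^2[\alpha]^2)$. This proves (a).

By (N2), the average over $x_j$ of $\tau^{-1}\omega_{ij}1_{\rm tie}\,a_i\cdot x_j$ is $O(w|a_i|)$, which proves (b). By (N1), the average over $x_i$ of $\tau^{-1}\omega_{ij}1_{\rm tie}$ is $1+O(L^{-10})$ for all $j\ne k$, which proves (c).
\end{proof}

\begin{prop}\label{pr:core}
With high probability, every normalized $y\in P_x$ has $[u]+[c]\lesssim w^{-6}r$ and $\max_{i\in\cC}|u_i|\le w^2/2$.
\end{prop}

\begin{proof}
Put $\sigma=[u]+[c]$ and $\Gamma=\max(\ell_{ij}-\ell_{ik},0)$. By Lemma~\ref{le:forms}(a), $\av{(\ell_{ij}-\ell_{ik})^2}=O(\sigma^2)$. Suppose that, for some admissible $\tau$,
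\begin{equation}\label{eq:test}
\av{f_a\Gamma}=O\big([f](\tau\sqrt d+L^{-9}\sigma)\big)\qquad\text{for all $f\geq0$ and each position $a\in\{i,j,k\}$.}
\end{equation}
We claim that then $\sigma=O(L\tau\sqrt d)$.

Let $c'$ be $c$ minus its mean. Apply \eqref{eq:test} to the positive part of $c'$ in position $k$, and to its negative part in position $j$. In both cases Lemma~\ref{le:forms}(a),(c) give
\[
\av{f_a(\ell_{ij}-\ell_{ik})}=[f]^2+O\big([f]([u]+L^{-9}\sigma)\big).
\]
So $[c']=O([u]+\tau\sqrt d+L^{-9}\sigma)$. The mean of $c$ is $O(\sqrt\eta\,[c])$, by Proposition~\ref{pr:rough}(ii). Together with (iii), this gives
\begin{equation}\label{eq:sigma}
\sigma=O([v]+\tau\sqrt d).
\end{equation}

Next take $F=L|v_i|+v_i\cdot x_j$. Let $F'$ equal $v_i\cdot x_j$ when $|v_i\cdot x_j|>L|v_i|$, and $0$ otherwise. Then $0\le F-F'\le2L|v_i|$. By \eqref{eq:tail} and \eqref{eq:codeg}, $\av{F'^2}\lesssim d[v]^2/(m^2\tau)\le w^4\sigma^2$. Hence \eqref{eq:test} gives
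\begin{equation}\label{eq:korn}
\av{F(\ell_{ij}-\ell_{ik})}\le O(L\sigma\tau\sqrt d)+o(\sigma^2).
\end{equation}
By Lemma~\ref{le:forms}(a),(b), the left side is $m^{-2}\sum(v_i\cdot x_j)\ell_{ij}+o(\sigma^2)$. By \eqref{eq:cov} this equals
\[
[v]^2+\frac{\tr(X_\cC^TU_\cC\,X_\cC^TV_\cC)}{m^2}-\Big(\frac1m\sum v_i\Big)\cdot\Big(\frac1m\sum c_jx_j\Big)+o(\sigma^2).
\]
Let $S$ consist of $\cC\setminus\cA$ and all $i$ with $|u_i|>\sqrt{\eta d}$. By (i), $|S|=O(\eta m)$, so the matrix with rows $\hat x_i$, $i\in S$, has norm $o(\sqrt m)$. Outside $S$, the identity $x_i\cdot u_i=c_i-|u_i|^2/2$ gives $|u_i-v_i|=o(|u_i|+|c_i|)$. Therefore $m^{-1}\sum_\cC\hat x_iu_i^T$ and $m^{-1}\sum_\cC\hat x_iv_i^T$ are both within $o(\sigma)$, in Frobenius norm, of $m^{-1}\sum_\cA\hat x_iu_i^T$. By (ii), this last matrix consists of a symmetric matrix and a row of zeros. So the trace term is at least $-o(\sigma^2)$, and the term after it is $o(\sigma^2)$. Now \eqref{eq:korn} gives $[v]^2\le O(L\sigma\tau\sqrt d)+o(\sigma^2)$, and the claim follows from \eqref{eq:sigma}.

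We verify \eqref{eq:test} first for the largest admissible $\tau\asymp1/m$. Call a tie bad if at least two of its indices lie outside $\cA$. By \eqref{eq:codeg} each index lies in $\tO(\eta m)$ bad ties. By Cauchy--Schwarz, bad ties contribute $\tO(\sqrt\eta)[f]\sigma$. On the other ties we use \eqref{eq:tie}. Each product $u_i\cdot u_j$ or $u_i\cdot u_k$ which occurs has an index in $\cA$, and the sum of the squares of all such products is at most $2\|U_\cA\|^2\|U_\cC\|_F^2=O(\eta^2m^2\sigma^2)$. By \eqref{eq:codeg} they contribute $\tO(\eta)[f]\sigma$. So \eqref{eq:test} holds.

It follows that $\sigma\lesssim\sqrt d/m$, and $\max_\cC|u_i|\le\sqrt m\,\sigma\le w^2/2$. The last term of \eqref{eq:tie} is then at most $w^2|u_i|$. So \eqref{eq:test} holds for every admissible $\tau$, and we take the smallest.
\end{proof}

\subsection{Large motions force cascades}\label{ss:cascade}

From now on $K$ is fixed, and powers of $w$ are absorbed in $\lesssim$. Put $\sigma_a=|u_a|+|c_a|$ for $a\in\cC$, and $\sigma_a=|u_a|$ for the other indices. Proposition~\ref{pr:core} says that
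\begin{equation}\label{eq:energy}
\textstyle\sum_{a\in\cC}\sigma_a^2\lesssim nr^2.
\end{equation}

\begin{lem}\label{le:dir}
With high probability, for every admissible $\tau$, every $i\le n$ and every unit vector $\be$, there are at least $cm^2\tau$ $\tau$-ties $(i,j,k)$ with $j,k\in\cC$ and $\be\cdot(x_j-x_k)\geq w/4$.
\end{lem}

\begin{proof}
Fix $x_i$ and write $\be=\alpha x_i/|x_i|+\beta\be'$, with $\be'\perp x_i$ a unit vector and $\beta\geq0$. Let $\pm$ be the sign of $\alpha$. Divide $[0,1]$ into intervals of length $\tau$. Call an interval successful if, for some $j,k\in\cC$,
\begin{itemize}
\item its first half contains $h_{ij}$, with $\pm s_j\geq w/2$ and $\be'\cdot x_j\geq1/5$;
\item its second half contains $h_{ik}$, with $\pm s_k\le-w/2$ and $\be'\cdot x_k\le-1/5$.
\end{itemize}
Then $g_{ij}-g_{ik}=(s_j-s_k)/2+O(\tau)$, so $\be\cdot(x_j-x_k)\geq w/3$. By (N1) and (N2), each interval succeeds with probability at least $c(m\tau)^2$. These events are increasing functions of disjoint sets of occupancy numbers. They are therefore negatively associated, and Chernoff's bound applies~\cite{DR}. So there are $cm^2\tau$ successes, except with probability $e^{-cm^2\tau}\le e^{-cd/w^4}$. Take a union bound over $\tau$, $i$, and a $1/n$-net of vectors $\be$.
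\end{proof}

\begin{lem}\label{le:cascade}
There is a constant $C_1$ for which the following holds with high probability, for every normalized $y\in P_x$. Suppose $M\geq L^{C_1}$, and $\sigma_a\geq Mr$ for all $a$ in a nonempty set $S$. Then there are $M'\gtrsim M/\sqrt d$ and $S'\subset\cC$, with $\sigma_b\geq M'r$ on $S'$, such that
\[
|S|M^2\min(M,n/d)\lesssim|S'|M'^2\lesssim n.
\]
\end{lem}

\begin{proof}
Put $\delta=w^2Mr$, and let $\tau$ be the largest power of $2$ not exceeding $\min(\delta/\sqrt d,1/n)$. It is admissible, and $n^2\tau\gtrsim d\min(M,n/d)$. For a $\tau$-tie with legs in $\cC$, \eqref{eq:tie} gives
\begin{equation}\label{eq:tie2}
u_i\cdot(x_j-x_k)+x_i\cdot(u_j-u_k)+c_k-c_j\le\delta+w^2|u_i|.
\end{equation}
For each $a\in S$ we select $\gtrsim n^2\tau$ ties containing $a$. If $|u_a|\geq Mr/L^2$, take those given by Lemma~\ref{le:dir} with anchor $a$ and $\be=u_a/|u_a|$.

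Otherwise $a\in\cC$ and $|c_a|\geq Mr/2$. Take the ties inside $\cC$ with $k=a$ if $c_a>0$, and with $j=a$ if $c_a<0$. Lemma~\ref{le:forms}(a), applied to the indicator of $a$, shows that there are at least $cL^{-10}m^2\tau$ of them. Discard those with $|x_i\cdot u_a|>L|u_a|$. By \eqref{eq:tail} and \eqref{eq:codeg}, only $O(d)$ are lost.

In either case the terms of \eqref{eq:tie2} involving $u_a$ and $c_a$ violate the inequality by much more than $\delta$. So each selected tie contains some $b\in\cC$, $b\ne a$, for which one of the following holds:
\begin{itemize}
\item[(I)] $\sigma_b\geq\delta/L$;
\item[(II)] $|x_{a'}\cdot u_b|\geq\delta>L|u_b|$ for another index $a'$ of the tie.
\end{itemize}

Suppose (I) holds for at least half of the selections, and let $S_1=\{b\in\cC:\sigma_b\geq\delta/L\}$. By \eqref{eq:mix},
\[
n^2\tau|S|\lesssim n\tau|S||S_1|+\sqrt{n^2\tau|S||S_1|}.
\]
By \eqref{eq:energy}, $|S_1|\lesssim n/M^2$, so for $C_1$ large the first term on the right can be dropped. Thus $|S_1|\gtrsim n^2\tau|S|$.

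Suppose instead that (II) holds for at least half. Any $b$ which occurs has $|u_b|\geq\delta/(2\sqrt d)$. By \eqref{eq:tail} it has $O(d|u_b|^2/\delta^2)$ partners $a'$, and by \eqref{eq:codeg} each pair accounts for $O(L^2)$ selections.

In both cases, the sum of $\sigma_b^2$ over those $b\in\cC$ with $\sigma_b\geq\delta/(2\sqrt d)$ is
\[
\gtrsim n^2\tau|S|\delta^2/d\gtrsim|S|M^2r^2\min(M,n/d).
\]
By \eqref{eq:energy} these $\sigma_b$ occupy $O(L)$ dyadic ranges. Let $S'$ correspond to the range contributing most. The last inequality of the lemma is again \eqref{eq:energy}.
\end{proof}

By Lemma~\ref{le:cascade}, at most $\tO(n/M^2)$ indices have $\sigma_a\geq Mr$, for every $M\geq L^{C_1}$. In particular $\sigma_a\le nr$ for all $a$. Summing over dyadic $M$ gives $\rho_2(x)\lesssim r$, the upper bound in Theorem~\ref{th:rms}.

Now let $M=\max_a\sigma_a/r$, fix $k$, and apply the lemma $k$ times, starting from a single index. With an exponent of $L$ depending on $k$, we get
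\[
M^2\prod_{l=0}^{k-1}\min(Md^{-l/2},n/d)\lesssim n.
\]
If at some stage the current value of $M$ is below $L^{C_1}$, we stop; the remaining factors are then $\lesssim1$, so the inequality still holds. If $M\geq n/d$, the case $k=1$ gives $M\lesssim\sqrt d$. If $M<n/d$, we get $M^{k+2}\lesssim nd^{k(k-1)/4}$ for every fixed $k$. This is the upper bound in Theorem~\ref{th:max}.

\section{Lower bounds in Theorems~\ref{th:max} and \ref{th:rms}}\label{s:lower}

For a pair $ab$ of distinct indices, let $D_{ab}=(|x_a-x_b|^2-2d)/\sqrt d=s_a+s_b-2g_{ab}$. Let $\gap(ab)$ be the minimum of $|D_{ab}-D_e|/2$ over pairs $e$ sharing exactly one index with $ab$. Let $G(\tau)$ be the graph of pairs with gap at most $\tau$; its edges join the anchors of $\tau$-ties to their legs. A configuration $y$ of distinct points lies in $P_x$ provided that
\begin{equation}\label{eq:suff}
|y_a|=|x_a|,\qquad|y_a\cdot y_b-x_a\cdot x_b|<\tfrac12\sqrt d\,\gap(ab)\qquad\text{for all }a\neq b.
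\end{equation}

Put $q=\lfloor d/L^2\rfloor$. Choose a power of two $\tau_*\asymp d/(L^3n^2)$, and now put $\delta=\tau_*\sqrt d\asymp r/L^3$. Let $N[a]$ consist of $a$ and its neighbors in $G(\tau_*)$. By \eqref{eq:deg}, $|N[a]|\le q/4$ for all $a$.

By \eqref{eq:rip}, the Gram matrix of any $3q$ of the vectors $x_a/\sqrt d$ is within $1/4$ of the identity in operator norm. Under this hypothesis, Cand\`es and Tao \cite[Lemmas 1.2 and 2.2]{CT} show that for any $S$ with $|S|\le q$ and any $f\in\R^S$, there is $z\in\R^d$ with
\begin{equation}\label{eq:ct}
x_a\cdot z=f_a\quad(a\in S),\qquad|x_a\cdot z|\le|f|/\sqrt q\quad(a\notin S).
\end{equation}
Summing squares and using \eqref{eq:cov}, we see that also $|z|\le2|f|/\sqrt q$.

The next lemma reduces the construction to a linear problem. Given vectors $u_a$, write $E_{ab}=x_a\cdot u_b+x_b\cdot u_a$.

\begin{lem}\label{le:fix}
Suppose $E_{ab}=0$ for $b\in N[a]$, and $|E_{ab}|\le\sqrt d\,\gap(ab)/4$ otherwise. Suppose the numbers $p_a=|u_a|+\delta$ satisfy $p_ap_b\le\delta L^{-4}$ for $a\ne b$, and $p_a^2\le\sqrt q\,\delta L^{-4}$. Then there is $y\in P_x$ with
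\[
|y_a-x_a-u_a|\le2\delta L^{-4},\qquad|y_a|=|x_a|,\qquad|y_a\cdot y_b-x_a\cdot x_b-E_{ab}|\le3\delta L^{-4}.
\]
\end{lem}

\begin{proof}
Let $Z$ be the compact convex set of $z\in(\R^d)^n$ with $|z_a|\le2\delta L^{-4}$, and $|x_b\cdot z_a|\le\delta L^{-4}$ for $b\notin N[a]$. To $z\in Z$ associate the set of $z'\in Z$ satisfying
\[
x_b\cdot z'_a=-\tfrac12(u_a+z_a)\cdot(u_b+z_b)\qquad\text{for all $a$ and all }b\in N[a].
\]
For each $a$ the right sides form a vector of length at most $\sqrt q\,\delta L^{-4}$. So this set is nonempty, by \eqref{eq:ct}. It is convex, and the correspondence has closed graph. Kakutani's theorem gives a fixed point $z$. Put $y=x+u+z$. Then $y_a\cdot y_b=x_a\cdot x_b$ for $b\in N[a]$, including $b=a$. The remaining estimates are immediate, and they imply \eqref{eq:suff}.
\end{proof}

\subsection{Moving all the points}

Choose the $u_a$ independently and uniformly on the spheres of radius $\delta/L$ in the subspaces $\{x_b:b\in N[a]\}^\perp$. These have dimension at least $d/2$, so with high probability $|x_b\cdot u_a|\le\delta/8$ for all $a,b$. Lemma~\ref{le:fix} applies, and gives $y\in P_x$.

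Let $\Pi_x$ and $\Pi_y$ be the orthogonal projections of $\R^n$ onto the affine functions of the $x_a$ and of the $y_a$. By \eqref{eq:cov}, $\|\Pi_x-\Pi_y\|=o(1)$. The expectation of $\|\Pi_xU\|_F^2$ over the choice of $u$ is $(d+1)\delta^2/L^2$, so we may assume that it is $o(n\delta^2/L^2)$. For every similarity $A$,
\[
\sum_a|x_a-Ay_a|^2\geq\|(I-\Pi_y)X\|_F^2=\|(I-\Pi_y)(Y-X)\|_F^2\geq(1-o(1))\,n\delta^2/L^2.
\]
So $\rho_2(x)\geq cr/L^4$, which completes the proof of Theorem~\ref{th:rms}. As $\rho_\infty\geq\rho_2$, this also settles Theorem~\ref{th:max} for $\gamma=0$.

\subsection{Constructing a cascade}

It is not enough to move one point a long way, since in high dimensions a small rotation may undo the motion at little cost to the other points. We will instead change one distance.

\begin{lem}\label{le:pair}
With high probability some pair $vv'$ has $\gap(vv')\geq1$.
\end{lem}

\begin{proof}
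The variable $D_{12}$ is a normalized sum of $d$ independent, identically distributed bounded variables. It has variance $\varsigma^2=28/5$, and its correlation with $D_{13}$ is $1/7$. By Cram\'er's theorem on moderate deviations \cite[Chapter VIII]{petrov}, such sums have asymptotically normal tails at height $O(\sqrt L)$. Hence
\[
\Pr\big(D_{12}\le-\varsigma\sqrt{3.8L}\big)=n^{-1.9+o(1)},\qquad\Pr\big(D_{12}+D_{13}\le-2\varsigma\sqrt{3.6L}\big)=n^{-3.15+o(1)}.
\]
So with high probability no two pairs sharing an index both have $D\le-\varsigma\sqrt{3.6L}$. The number of pairs with $D\le-\varsigma\sqrt{3.8L}$ has mean $n^{0.1+o(1)}$, and variance at most its mean plus $o(1)$. With high probability it is positive.
\end{proof}

We also need to know that the generations of a cascade seldom collide. Fix $k$ and $\eps>0$, and let $\tau_0\geq\cdots\geq\tau_{k-1}\geq n^{-2}$ be deterministic. Given an index $v$, put $V_0=\{v\}$. Let $V_{l+1}$ consist of the indices outside $V_0\cup\cdots\cup V_l$ which have a $G(\tau_l)$-neighbor in $V_l$. Put
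\[
\Lambda_l=\prod_{j=0}^l(n^2\tau_j),\qquad \Pi_l=n^\eps(1+\Lambda_l/n).
\]

\begin{lem}\label{le:parents}
With high probability, for every $v$ and every $l<k$, each $b\notin V_0\cup\cdots\cup V_{l-1}$ has at most $\Pi_l$ neighbors in $V_l$ in the graph $G(\tau_l)$.
\end{lem}

\begin{proof}
We first show that, for a bounded number of distinct pairs $e_s$ and any $\theta_s\geq n^{-2}$,
\begin{equation}\label{eq:dom}
\Pr\big(e_s\in G(\theta_s)\text{ for all }s\big)\lesssim\prod_s(n\theta_s).
\end{equation}
For each $s$, draw an arrow from $e_s$ to a pair $e'_s$ which shares an index with it and has $|D_{e_s}-D_{e'_s}|\le2\theta_s$. At most one arrow leaves each pair, so deleting one arrow from each directed cycle leaves a forest. Expose the points involved one at a time and apply Lemma~\ref{le:llt}. On the event that they are typical, their variables $D_e$ lie in a box of side $O(L)$ and have joint density $\tO(1)$. So a given choice of arrows has probability $\lesssim\prod\theta_s$, the product being over the arrows kept. An arrow on a cycle has $O(1)$ possible targets, and any other arrow has at most $2n$. Each cycle thus saves a factor of at least $n^2$ and loses one factor $\theta_s\geq n^{-2}$. This proves \eqref{eq:dom}.

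The case $l=0$ is trivial. Let $l\geq1$, fix an integer $J$, and suppose $b$ has $p$ neighbors in $V_l$. Tracing any $J$ of them back to $v$ gives a tree with $J$ leaves at depth $l$, whose edges from depth $j$ to depth $j+1$ lie in $G(\tau_j)$. The tree does not contain $b$, and its leaves are joined to $b$ in $G(\tau_l)$. Summing \eqref{eq:dom} over the $O(1)$ shapes of such trees and over their labellings, we get
\[
\E\binom pJ\lesssim\Lambda_{l-1}^J(n\tau_l)^J=(\Lambda_l/n)^J,
\]
where $p$ is taken to be $0$ if $b$ belongs to an earlier generation. So $\Pr(p>\Pi_l)\lesssim n^{-\eps J}$. Take $J>3/\eps$ and a union bound over $v,b,l$.
\end{proof}

Now let $\gamma>0$, and fix $0<\mu<\mu(\gamma)$ with $2\mu/\gamma$ not an integer. Define $k\geq1$ by $(k-1)\gamma/2<\mu<k\gamma/2$. For a sufficiently small fixed $\eps>0$, put
\[
M_l=n^{\mu+l\eps}d^{-l/2},\quad\beta_l=M_lr\quad(l<k),\qquad\beta_k=\delta/8,\qquad\tau_l=8\beta_l/\sqrt d.
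\]
Then $M_l\geq1$, $\beta_0=o(1)$, and $1>\tau_0>\cdots>\tau_k=\tau_*$. When $k=1$ we replace $\Pi_0$ by the trivial bound $1$. We claim that
\begin{equation}\label{eq:param}
\Pi_l\le q/4,\qquad\beta_l\sqrt{\Pi_l/q}\le\beta_{l+1}\qquad(l<k).
\end{equation}
For $k=1$ this holds because $\mu<\gamma/2$. For $k\geq2$ we have $\mu>\gamma/2$, so $\mu$ is below the infimum in the definition of $\mu(\gamma)$. Since $n^2\tau_l=8dM_l$, it follows that
\[
M_{k-1}^2\Lambda_{k-1}/d=n^{(k+2)\mu-k(k-1)\gamma/4+O(\eps)}\le n^{1-c},\qquad M_{k-1}^2\le dn^{-c},
\]
with $c>0$ independent of $\eps$. Thus $M_{k-1}^2\Pi_{k-1}\le2dn^{\eps-c}$, which gives \eqref{eq:param} for $l=k-1$. For smaller $l$ we have $\Lambda_l\le\Lambda_{k-1}/d\le n$. So $\Pi_l\le2n^\eps$, and \eqref{eq:param} holds again.

Take the pair $vv'$ of Lemma~\ref{le:pair}, and form $V_0,\ldots,V_k$ from $v$. The {\em parents} of $b\in V_{l+1}$ are its $G(\tau_l)$-neighbors in $V_l$. Note that $v$ is not a parent of $v'$. Put $u_b=0$ outside $V_0\cup\cdots\cup V_k$. Define the other $u_b$ one generation at a time by \eqref{eq:ct}, with the following prescribed values.
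\begin{itemize}
\item For $b=v$, prescribe $x_{v'}\cdot u_v=\sqrt q\,\beta_0$, and $x_a\cdot u_v=0$ for $a\in N[v]$.
\item For $b\in V_l$ with $l\geq1$, prescribe $x_a\cdot u_b=-x_b\cdot u_a$ for each parent $a$. Prescribe $x_a\cdot u_b=0$ for all other $a\in N[b]$ and, if $l<k$, for all $G(\tau_l)$-neighbors $a$ of $b$ in $V_l$.
\end{itemize}
By Lemma~\ref{le:parents}, at most $q$ values are prescribed for each $b$. By \eqref{eq:param} and induction, every $b\in V_l$ has $|u_b|\le2\beta_l$, and $|x_a\cdot u_b|\le\beta_l$ whenever this value was not prescribed.

We check the hypotheses of Lemma~\ref{le:fix}. By construction $E_{ab}=0$ if $a\in N[b]$, or if one of $a,b$ is a parent of the other. Consider any other pair $ab\ne vv'$ with $b\in V_l$ and $x_a\cdot u_b\ne0$. Then $ab\notin G(\tau_l)$. For $l=k$ this is because $a\notin N[b]$. For $l<k$ it is because the graphs $G(\tau_j)$ decrease with $j$, so that every $G(\tau_l)$-neighbor of $b$ is a parent, a child, or a member of $V_l$. Hence $|x_a\cdot u_b|\le\beta_l\le\sqrt d\,\gap(ab)/8$. The bound $\sqrt d\,\gap/8$ also holds for both terms of $E_{vv'}$, since $\gap(vv')\geq1$ and $\beta_0=o(1)$.

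It remains to check the sizes. If $k=1$, then $|u_b|\le\delta$ for $b\neq v$ and $p_v\le n^{-c}\sqrt d\,r$. This suffices because $\sqrt d\,r\le1$. If $k\geq2$, then $\gamma/2<\mu<1/3$. So $r\le1/n$ and $\beta_0^2\le n^{-1/3}r$, which again suffices.

Lemma~\ref{le:fix} now gives $y\in P_x$ for which the squared distance between points $v$ and $v'$ has changed by $(2+o(1))\sqrt q\,\beta_0$, and every other squared distance by $O(\beta_0)$. All distances are $(1+o(1))\sqrt{2d}$. So the ratio of the distance $vv'$ to any other distance has changed by at least $c\sqrt q\,\beta_0/d$. If $\max_a|x_a-Ay_a|\le\rho\le1$ for a similarity $A$, such a ratio changes by only $O(\rho/\sqrt d)$. Therefore
\[
\rho_\infty(x)\geq c\beta_0/L=rn^{\mu-o(1)}.
\]
Letting $\mu$ increase to $\mu(\gamma)$ completes the proof of Theorem~\ref{th:max}.

\section{A further question}

As $\gamma\to0$ the number of generations grows, and $\mu(\gamma)\sim\sqrt\gamma$. Our arguments keep the number of generations fixed. For $d=n^{o(1)}$ they therefore show only that $\rho_\infty/\rho_2=n^{o(1)}$, while the formula suggests something more precise.

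\begin{prob}
Suppose $\log d/\log n\to0$ and $\log d/\log\log n\to\infty$. Is it true that, with high probability,
\[
\rho_\infty(x)/\rho_2(x)=\exp\big((1+o(1))\sqrt{\log n\,\log d}\,\big)\,?
\]
\end{prob}

\end{document}
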